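\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Log-Determinant Cost on Mini-Batches of Fixed Size: Consistency, a Chi-Square Test and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multilayer perceptron (MLP) with $d$ outputs can be fitted by minimizing the log-determinant of the covariance matrix of its residuals. This cost is not a sum over the observations, so computing it on mini-batches of fixed size $b$ changes the function being minimized. We show that the change does not move the minimizer: if the noise is independent of the inputs, the true network minimizes the expected cost for every $b\geq d+1$, even when the noise is skewed or has no mean. For $b\geq d+3$ and under a mild bound on the noise density, the estimator is $\sqrt n$-consistent and asymptotically normal. With fixed batches, the difference of costs between nested models, multiplied by $b-d-2$, has a $\chi^2$ limit for every such noise. Finally, if the noise has positive excess kurtosis, random batches of any large fixed size are strictly more efficient than the full sample, and than generalized least squares with the true covariance matrix.
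\end{abstract}

\paragraph{Keywords} multivariate regression, multilayer perceptrons, mini-batches, U-statistics, asymptotic normality

\section{Introduction}

We observe i.i.d. pairs $(Y_t,Z_t)$, $t=1,\dots,n$, with $Y_t\in\R^d$ and
\[
Y_t=F_{W^0}(Z_t)+\varepsilon_t .
\]
\begin{itemize}
\item $F_W$ is an MLP with $\tanh$ hidden units and linear outputs. The vector $W\in\R^s$ contains all the weights except the output biases.
\item The noise $\varepsilon_t$ is independent of $Z_t$ and its law is unknown. It absorbs the output biases, so we do not assume that it is centered.
\end{itemize}
For points $x_1,\dots,x_b$ of $\R^d$ with mean $\bar x$, put
\[
S(x_1,\dots,x_b)=\sum_{t=1}^b(x_t-\bar x)(x_t-\bar x)^T .
\]
For a batch $B\subset\{1,\dots,n\}$, let $S_B(W)$ be this matrix for the residuals $Y_t-F_W(Z_t)$, $t\in B$, and let
\[
\ell_B(W)=\log\det S_B(W).
\]

When $B$ is the whole sample, $\ell_B$ is the determinant criterion of Box and Draper \cite{Box}, already minimized over the output biases. Williams \cite{Williams} used this criterion for neural networks. Rynkiewicz \cite{Ryn1,Ryn2} proved that its minimizer has the asymptotic variance of generalized least squares with the true noise covariance $\Gamma_0$, and that it gives a $\chi^2$ test for the number of weights. The proofs rest on the convergence of $S_B/n$ to a covariance matrix.

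Networks are now usually trained on small batches. For the mean square error this only affects the algorithm. For the log-determinant it affects the target, because $S_B$ stays random however large $n$ is, and the expectation of $\ell_B$ depends on the whole law of the noise. We ask what is left of the two properties above when the batch size $b$ is fixed.

\subsection{Estimation with mini-batches}

There are two usual ways of forming batches. With \emph{fixed batches}, $\mathcal B$ is a family of $N=\lfloor n/b\rfloor$ disjoint batches of size $b$. With \emph{random batches}, each batch is drawn uniformly from the sample, and $\mathcal B$ is the family of all subsets of size $b$. In both cases the gradient steps are aimed at
\begin{equation}\label{cost}
U_n(W)=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\log\det\left(S_B(W)+n^{-2}I_d\right).
\end{equation}
The term $n^{-2}I_d$ keeps a single degenerate batch from sending the cost to $-\infty$. Let $\hat W_n$ be a measurable minimizer of $U_n$ over a compact set $\Theta$. Throughout the paper we write
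\[
m=b-d-2 .
\]

Our first result is an inequality: adding independent noise to i.i.d. points never decreases $E\log\det S$ (Theorem \ref{conv}). Hence $W^0$ minimizes the expected cost exactly, with no bias of order $1/b$. We then prove that $\hat W_n$ is asymptotically normal as soon as $m\geq1$, even for Cauchy noise (Theorem \ref{normal}). For Gaussian noise, fixed batches have efficiency exactly $m/b$ relative to the full sample. For noise with positive excess kurtosis, large random batches have efficiency greater than one (Theorem \ref{kurt}).

The closest earlier work that we know is that of Zeng, Tang, Ren and Ding \cite{Zeng} on the Cox model. They study the minimizer of a mini-batch cost with fixed and with random batches, and we follow their formulation. In their model the cost of each batch is a true partial likelihood, and doubling the batch size improves efficiency. Here the noise law is unspecified and the cost is not its likelihood. Another line of work handles costs that are not sums by carrying auxiliary estimates from one batch to the next \cite{Wang,Yan}. Our results show that the log-determinant needs no such correction to be consistent.

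\subsection{Testing the number of parameters}

Let $\mathcal V$ be a linear subspace of $\R^s$ of dimension $q<s$, obtained for instance by setting $s-q$ weights to zero, and let $\Theta_q=\Theta\cap\mathcal V$. To test $H_0: W^0\in\Theta_q$ with fixed batches, we propose
\begin{equation}\label{Tn}
T_n=(b-d-2)\,N\left(\min_{\Theta_q}U_n-\min_{\Theta}U_n\right).
\end{equation}
Under $H_0$ this statistic converges to $\chi^2_{s-q}$ (Theorem \ref{test}). The factor $b-d-2$ does not depend on the noise law, and the finite variance required in \cite{Ryn1,Ryn2} is not needed.

Section 2 gives the derivatives of the cost of one batch. Section 3 contains the inequality and the limit theorems. Section 4 compares mini-batches with the full sample.

\section{The first and second derivatives of $W\mapsto\ell_B(W)$}

The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $W$. Take $B=\{1,\dots,b\}$ and let $\Pi=I_b-\frac1b\mathbf 1\mathbf 1^T$. Let $R=R(W)$ be the $b\times d$ matrix of centered residuals, so that $\Pi R=R$ and $S=S_B(W)=R^TR$. We write $\sigma_B(W)$ for the smallest singular value of $R$, and
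\[
L_B=\sum_{t\in B}(1+\|Z_t\|).
\]
For $W$ in the convex hull of $\Theta$, the function $F_W(z)$ and its first two derivatives in $W$ are bounded by $C$, $C(1+\|z\|)$ and $C(1+\|z\|^2)$. In particular, for some constant $C_0$,
\begin{equation}\label{lip}
|\sigma_B(W)-\sigma_B(W')|\leq C_0L_B\|W-W'\| .
\end{equation}

\subsection{First derivatives}

For $\eta\geq0$ put $\ell^\eta_B=\log\det(S+\eta I_d)$, and let $A_k=\partial R/\partial W_k$. Wherever $S+\eta I_d$ is invertible,
\begin{equation}\label{d1}
\frac{\partial\ell_B^\eta}{\partial W_k}=2\tr\left((S+\eta I_d)^{-1}R^TA_k\right).
\end{equation}
If $\sigma_i$ are the singular values of $R$, those of $(S+\eta I_d)^{-1}R^T$ are $\sigma_i/(\sigma_i^2+\eta)$. Therefore
\begin{equation}\label{b1}
\|\nabla\ell^\eta_B\|\leq CL_B\min\left(\sigma_B^{-1},\eta^{-1/2}\right).
\end{equation}
We will also use the bound
\begin{equation}\label{ridge}
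0\leq\ell_B^\eta-\ell_B\leq d\,\eta\,\sigma_B^{-2}.
\end{equation}

\subsection{Second derivatives}

Let $P=RS^{-1}R^T$. Differentiating (\ref{d1}) with $\eta=0$ and $\partial S/\partial W_l=A_l^TR+R^TA_l$ gives
\begin{equation}\label{d2}
\begin{split}
\frac{\partial^2\ell_B}{\partial W_k\partial W_l}={}&2\tr\left(S^{-1}A_l^T(I_b-P)A_k\right)-2\tr\left(S^{-1}R^TA_lS^{-1}R^TA_k\right)\\
&+2\tr\left(S^{-1}R^T\frac{\partial^2R}{\partial W_k\partial W_l}\right),
\end{split}
\end{equation}
and so
\begin{equation}\label{b2}
\|\nabla^2\ell_B\|\leq CL_B^2\left(\sigma_B^{-1}+\sigma_B^{-2}\right).
\end{equation}

\section{Asymptotic properties}

Let $J_t$ be the $d\times s$ Jacobian matrix of $W\mapsto F_W(Z_t)$ at $W^0$, minus its expectation. For a symmetric $d\times d$ matrix $M$, put
\[
\I(M)=E\left(J_1^TMJ_1\right).
\]
From Section 3.2 on, we assume that $b\geq d+3$ and that the following conditions hold.
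\begin{itemize}
\item[(H1)] $E\|Z_1\|^3<\infty$, the point $W^0$ is interior to $\Theta$, and $\I(I_d)$ is positive definite. For $W\in\Theta\setminus\{W^0\}$, the vector $F_W(Z_1)-F_{W^0}(Z_1)$ is not almost surely constant.
\item[(H2)] The noise has a density $f$ with $f(x)\leq C\prod_{i=1}^d(1+|x_i|)^{-1-\delta}$ for some $\delta>0$.
\end{itemize}
Condition (H1) is the identifiable setting of \cite{Ryn1}, with the output biases removed. Condition (H2) requires no symmetry. It holds for nondegenerate Gaussian laws, for bounded densities with compact support, and for all multivariate Student laws, including the Cauchy law.

\subsection{The contrast function}

We say that a law $\mu$ has a logarithmic moment if $\int\log(1+\|x\|)\,d\mu<\infty$. For such a law on $\R^d$, define
\[
D_b(\mu)=\int\log\det S(x_1,\dots,x_b)\,d\mu^{\otimes b}\in[-\infty,\infty).
\]
If $\mu$ is the law of the noise and $\nu_W$ is the law of $F_{W^0}(Z_1)-F_W(Z_1)$, the contrast function is
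\[
K(W):=E\,\ell_B(W)=D_b(\mu*\nu_W).
\]

Estimating a regression function through a functional that increases under convolution is the idea behind minimum error entropy methods \cite{Fan}. We obtain this property for $D_b$ by showing that $D_b$ is concave in $\mu$. Pronzato, Wynn and Zhigljavsky \cite{Pronzato} proved concavity for a root of the mean squared volume of a random simplex, which is a function of the covariance matrix alone. No such reduction is available for $D_b$. We use instead two devices from potential theory (see Bilyk et al. \cite{Bilyk}): freezing all the points but two, and expanding a kernel in powers of an inner product.

\begin{Lem}\label{kernel}
Let $M$ be positive definite and $\varphi_M(x)=M^{-1/2}x/\sqrt{1+x^TM^{-1}x}$. If $\pi$ is the difference of two laws with a logarithmic moment, then
\[
-\iint\log\det\left(M+xx^T+yy^T\right)d\pi(x)\,d\pi(y)=Q_M(\pi),
\]
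where
\[
Q_M(\pi):=\sum_{j\geq1}\frac1j\left\|\int\varphi_M(x)^{\otimes2j}\,d\pi(x)\right\|^2\geq0 .
\]
\end{Lem}
\paragraph{Proof} The formula for the determinant of a rank two perturbation gives
\[
\frac{\det(M+xx^T+yy^T)}{\det M}=(1+x^TM^{-1}x)(1+y^TM^{-1}y)\left(1-\langle\varphi_M(x),\varphi_M(y)\rangle^2\right).
\]
Take logarithms. Since $\pi$ has total mass zero, the terms that depend on at most one variable integrate to zero. The opposite of the remaining term is
\[
\sum_{j\geq1}\frac1j\langle\varphi_M(x),\varphi_M(y)\rangle^{2j}.
\]
This series has nonnegative terms and its sum is at most $\log(1+x^TM^{-1}x)$, so it can be integrated term by term. $\blacksquare$

\begin{Theorem}\label{conv}
Let $\mu$ and $\nu$ be laws on $\R^d$ with a logarithmic moment. For every $b\geq d+1$,
\[
D_b(\mu*\nu)\geq D_b(\mu).
\]
The inequality is strict if $b\geq d+3$, $D_b(\mu)>-\infty$ and $\nu$ is not a point mass.
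\end{Theorem}
\paragraph{Proof} We lift each $x\in\R^d$ to $y=(1,x)\in\R^{d+1}$, so that $\det\sum_ty_ty_t^T=b\det S(x_1,\dots,x_b)$. Let $\mu_a$ be the law of $(1,X+a)$ for $X\sim\mu$, and let $\bar\mu=\int\mu_a\,d\nu(a)$. For $\eta>0$ and a law $\lambda$ on $\R^{d+1}$, put
\[
g_\eta(y_1,\dots,y_b)=\log\det\Big(\eta I_{d+1}+\sum_{t=1}^by_ty_t^T\Big),\qquad\Phi_\eta(\lambda)=\int g_\eta\,d\lambda^{\otimes b}.
\]
We have $|g_\eta|\leq C_\eta(1+\sum_t\log(1+\|y_t\|))$, which justifies the uses of Fubini's theorem below.

For $v\in[0,1]$ let $\lambda_v=(1-v)\bar\mu+v\mu_a$. The function $p_a(v)=\Phi_\eta(\lambda_v)$ is a polynomial. Since $g_\eta$ is symmetric,
\[
p_a'(0)=b\int g_\eta\,d\left((\mu_a-\bar\mu)\otimes\bar\mu^{\otimes(b-1)}\right),\qquad\mbox{so}\qquad\int p_a'(0)\,d\nu(a)=0 .
\]
Write $M=\sum_{t=3}^by_ty_t^T$. Lemma \ref{kernel} and the inequality $\lambda_v\geq(1-v)\bar\mu$ give
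\begin{align*}
-p_a''(v)&=b(b-1)\int Q_{\eta I+M}(\mu_a-\bar\mu)\,d\lambda_v^{\otimes(b-2)}\\
&\geq b(b-1)(1-v)^{b-2}\int Q_{\eta I+M}(\mu_a-\bar\mu)\,d\bar\mu^{\otimes(b-2)}.
\end{align*}
Insert this in $p_a(1)=p_a(0)+p_a'(0)+\int_0^1(1-v)p_a''(v)\,dv$ and integrate over $a$:
\begin{equation}\label{gap}
\Phi_\eta(\bar\mu)\geq\int\Phi_\eta(\mu_a)\,d\nu(a)+(b-1)\iint Q_{\eta I+M}(\mu_a-\bar\mu)\,d\bar\mu^{\otimes(b-2)}\,d\nu(a).
\end{equation}
Let $\eta\downarrow0$. By monotone convergence, the left side tends to $\log b+D_b(\mu*\nu)$. Since $S$ is invariant under translations, the first term on the right tends to $\log b+D_b(\mu)$. This proves the inequality.

Now suppose that $b\geq d+3$ and $D_b(\mu*\nu)=D_b(\mu)>-\infty$. Then $\mu*\nu$ gives no mass to any affine hyperplane. As $b-2\geq d+1$, the matrix $M$ is almost surely invertible. Fatou's lemma in (\ref{gap}) shows that, for $\nu$-almost every $a$, there is an invertible $M$ with $Q_M(\mu_a-\bar\mu)=0$.

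For such $a$ and $M$, the images of $\mu_a$ and $\bar\mu$ under $\varphi_M$ are laws on the unit ball with the same moments of even order. Their symmetrizations are therefore equal. The point $(1,x)$ can be recovered from $\pm\varphi_M(1,x)$ by applying $M^{1/2}$ and dividing by the first coordinate. Hence $\mu_a=\bar\mu$ for $\nu$-almost every $a$. Distinct translates of a probability law are distinct, so $\nu$ is a point mass. $\blacksquare$

\medskip
If the residuals are not centered within the batch, the same proof applies without the lift. It shows that the expected cost of any network is at least the infimum of the expected costs of the true network over its output biases.

\subsection{Consistency and asymptotic normality of $\hat W_n$}

The function $\ell_B$ has logarithmic singularities, which may lie arbitrarily close to $W^0$. The usual envelope conditions for M-estimators are therefore not available. We use the following bound in their place.

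\begin{Lem}\label{small}
For all $W$ and all $\tau>0$, we have $P(\sigma_B(W)\leq\tau\mid Z_1,\dots,Z_b)\leq C\tau^3$. Consequently, for $0<p<3$,
\[
E\left(\sigma_B(W)^{-p}\mid Z_1,\dots,Z_b\right)\leq C_p .
\]
\end{Lem}
\paragraph{Proof} Given the inputs, the $b\times d$ matrix of uncentered residuals is the noise matrix plus a fixed matrix. By (H2), at the price of a constant factor in the probability, we may assume that its entries are independent, with densities bounded by a fixed constant.

Let $\rho_i$ be the distance from the $i$th column to the span of $\mathbf 1$ and the other columns. If $S$ is invertible then $(S^{-1})_{ii}=\rho_i^{-2}$, and otherwise some $\rho_i$ vanishes. So $\sigma_B\leq\tau$ implies $\rho_i\leq\sqrt d\,\tau$ for some $i$.

Fix $i$, call the $i$th column $x$, and condition on the other columns. Choose a $(b-d)\times b$ matrix $O$ whose rows are orthonormal and orthogonal to the above span. Then $\rho_i\geq\|Ox\|$. By the Cauchy--Binet formula, some maximal minor of $O$ has square at least $1/\binom bd$. Given also the $d$ entries of $x$ outside this minor, $Ox$ has a density bounded by a constant. Hence $P(\rho_i\leq\sqrt d\,\tau)\leq C\tau^{b-d}$. This proves the bound for $\tau\leq1$, and it is trivial for $\tau>1$. $\blacksquare$

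\medskip
In particular $K(W)$ is finite, and we can define
\[
\Omega=E\left(S_0^{-1}\right),\qquad\psi(\varepsilon_1)=E\left(v_1\mid\varepsilon_1\right),\qquad\Psi=E\left(\psi(\varepsilon_1)\psi(\varepsilon_1)^T\right),
\]
where $S_0=S(\varepsilon_1,\dots,\varepsilon_b)$ and $v_t=S_0^{-1}(\varepsilon_t-\bar\varepsilon)$. Note that
\begin{equation}\label{vv}
\sum_{t=1}^bv_tv_t^T=S_0^{-1}.
\end{equation}
The matrices $\Omega$ and $\I(\Omega)$ are positive definite.

The next lemma says that $\frac m2\ell_B$ satisfies the information identity of a negative log-likelihood, for every noise law. The cancellation behind it also makes $\det(X^TX)^{-m/2}$ harmonic on the $(b-1)\times d$ matrices $X$ of full rank, a fact known from matrix shrinkage estimation \cite{Matsuda}.

\begin{Lem}\label{info}
At $W=W^0$ we have
\[
E\nabla\ell_B=0,\qquad E\left(\nabla\ell_B\nabla\ell_B^T\right)=4\,\I(\Omega),\qquad E\nabla^2\ell_B=2m\,\I(\Omega),
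\]
and $E(\nabla\ell_B\mid\varepsilon_1,Z_1)=-2J_1^T\psi(\varepsilon_1)$.
\end{Lem}
\paragraph{Proof} The expectations exist by (\ref{b1}), (\ref{b2}) and Lemma \ref{small}. Let $J_t^k$ be the $k$th column of $J_t$, and let $G_k$ be the $b\times d$ matrix with rows $(J_t^k)^T$. At $W^0$ we have $A_k=-\Pi G_k$. Hence $S^{-1}R^TA_k=-\sum_tv_t(J_t^k)^T$ and
\[
\nabla\ell_B=-2\sum_{t=1}^bJ_t^Tv_t .
\]
The $J_t$ are i.i.d., centered and independent of the noise. This gives the first and the last formulas. By (\ref{vv}), the covariance of $\nabla\ell_B$ given the noise is $4\sum_t\I(v_tv_t^T)=4\I(S_0^{-1})$, which gives the second.

We now take the expectation of each of the three traces in (\ref{d2}), given the noise. The matrix $\Pi(I_b-P)\Pi=\Pi-P$ has trace $b-1-d$, so the first has expectation $(b-1-d)\,\I(S_0^{-1})_{kl}$. The second equals
\[
\sum_{t,u}\langle J_t^l,v_u\rangle\langle J_u^k,v_t\rangle .
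\]
Only the terms with $t=u$ have nonzero expectation, and by (\ref{vv}) these expectations add up to $\I(S_0^{-1})_{kl}$. The third trace has expectation zero, because $\partial^2R/\partial W_k\partial W_l$ is $\Pi$ times a matrix with i.i.d. rows independent of the noise. The total is $2(b-d-2)\I(S_0^{-1})_{kl}$. $\blacksquare$

\begin{Lem}\label{growth}
For $W,W'\in\Theta$ and $\eta\geq0$, with constants that do not depend on $\eta$,
\[
E\left(\ell_B^\eta(W)-\ell^\eta_B(W')\right)^2\leq C\|W-W'\|^2,\qquad K(W)-K(W^0)\geq c\|W-W^0\|^2 .
\]
\end{Lem}
\paragraph{Proof} By Lemma \ref{small}, the integral of $\sigma_B^{-1}$ along the segment $[W,W']$ is almost surely finite. Since $\sigma_B$ is Lipschitz, it almost surely has no zero on the segment, and $\ell_B^\eta$ is smooth there. The first bound follows from (\ref{b1}), the Cauchy--Schwarz inequality and $E(L_B^2\sigma_B^{-2})\leq C$. It shows that $K$ is continuous.

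By (\ref{b2}) and Lemma \ref{small}, $E\|\nabla^2\ell_B(W)\|^{5/4}$ is bounded in $W$. Moreover $\nabla^2\ell_B$ is almost surely continuous at $W^0$. By uniform integrability, $E\nabla^2\ell_B(W)\to2m\I(\Omega)$ as $W\to W^0$. Taylor's formula with integral remainder then gives
\[
K(W^0+h)-K(W^0)=m\,h^T\I(\Omega)h+o(\|h\|^2).
\]
This proves the second bound in an open ball around $W^0$. On the rest of $\Theta$, which is compact, $K-K(W^0)$ is continuous, and it is positive by Theorem \ref{conv} and (H1). $\blacksquare$

\medskip
For a symmetric function $g$ of $b$ observations, write $\bar g$ for its average over $\mathcal B$. This is a mean of $N$ i.i.d. terms for fixed batches, and a U-statistic for random batches. We use three classical facts (Hoeffding \cite{Hoeffding}; Serfling \cite{Serfling}, chapter 5).
\begin{itemize}
\item If $g$ is integrable, then $\bar g\to Eg$ in probability.
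\item If $g$ is square integrable, then $\sqrt n(\bar g-Eg)$ is asymptotically centered normal. The limiting covariance is $b\operatorname{Cov}(g)$ for fixed batches and $b^2\operatorname{Cov}(E(g\mid\varepsilon_1,Z_1))$ for random batches.
\item If $g$ is real and $|g|\leq A$, then in both cases, for $x>0$,
\begin{equation}\label{bern}
P(\bar g\leq Eg-x)\leq\exp\left(-\frac{Nx^2}{2\operatorname{Var}(g)+4Ax/3}\right).
\end{equation}
\end{itemize}
From now on $\eta=n^{-2}$ and $r_n=n^{-1/2}\log^2n$.

\begin{Prop}\label{rate}
For both kinds of batches, with probability tending to one, $U_n(W)>U_n(W^0)$ for all $W\in\Theta$ with $\|W-W^0\|\geq r_n$. In particular $\hat W_n$ is consistent.
\end{Prop}
\paragraph{Proof} Let $h=W-W^0$ and $g_W=\ell_B^\eta(W)-\ell_B^\eta(W^0)$, so that $\bar g_W=U_n(W)-U_n(W^0)$. Since $F_W$ is bounded, the ordered singular values $\sigma_i$ of $R(W)$ and $\sigma_i'$ of $R(W^0)$ differ by at most a constant. So $(\sigma_i^2+\eta)/(\sigma_i'^2+\eta)$ and its inverse are at most $2+C/\eta$, and
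\begin{equation}\label{logn}
|g_W|\leq C\log n .
\end{equation}
By Lemmas \ref{small} and \ref{growth} and by (\ref{ridge}), we have $\operatorname{Var}(g_W)\leq C\|h\|^2$ and $Eg_W\geq c\|h\|^2-C\eta$. For $\|h\|\geq r_n$ and $n$ large, (\ref{bern}) with $x=c\|h\|^2/2$ gives
\[
P\left(\bar g_W\leq c\|h\|^2/4\right)\leq\exp\left(-c'n\|h\|^2/\log n\right)\leq\exp(-c'\log^3n).
\]
The set $\{W\in\Theta:\|W-W^0\|\geq r_n\}$ contains an $n^{-3}$-net with $O(n^{3s})$ points. With probability tending to one, $\bar g_W>cr_n^2/4$ at every point of the net. By (\ref{b1}), the Lipschitz constant of $W\mapsto\bar g_W$ is $O_P(n)$. Passing from the net to the whole set thus costs $O_P(n^{-2})=o_P(r_n^2)$. $\blacksquare$

\begin{Lem}\label{lan}
Let $\xi_n$ be the average of $\nabla\ell_B(W^0)$ over $\mathcal B$. For both kinds of batches, uniformly in $\|h\|\leq r_n$,
\[
U_n(W^0+h)-U_n(W^0)=\xi_n^Th+m\,h^T\I(\Omega)h+o_P\left(\|h\|^2+n^{-1}\right).
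\]
\end{Lem}
\paragraph{Proof} The average of $\nabla^2\ell_B(W^0)$ tends to $2m\I(\Omega)$ in probability. It is therefore enough to bound the average of
\[
\ell_B^\eta(W^0+h)-\ell_B^\eta(W^0)-\nabla\ell_B(W^0)^Th-\tfrac12h^T\nabla^2\ell_B(W^0)h .
\]
Call $B$ \emph{bad} if $\sigma_B(W^0)<2C_0L_Br_n$, and \emph{good} otherwise. By Lemma \ref{small}, $P(B\mbox{ is bad})\leq Cr_n^3\,EL_B^3=O(r_n^3)$. The bounds below use only Markov's inequality, so the dependence between batches plays no role.

Consider first the bad batches. By (\ref{logn}), their differences of costs contribute $O_P(r_n^3\log n)=o_P(n^{-1})$. By the Cauchy--Schwarz inequality, their linear terms contribute $O_P(r_n\cdot r_n^{3/2})=o_P(n^{-1})$. Their quadratic terms contribute $o_P(1)\|h\|^2$, since $\nabla^2\ell_B(W^0)$ is integrable.

For a good batch, (\ref{lip}) gives $\sigma_B(W^0+h)\geq\sigma_B(W^0)/2$ for all $\|h\|\leq r_n$. By (\ref{ridge}), replacing $\ell_B^\eta$ with $\ell_B$ in the good batches changes the average by $O_P(n^{-2})$. The Taylor remainder of $\ell_B$ is then at most $\omega_B\|h\|^2$, where
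\[
\omega_B=1_{\{B\ \mathrm{good}\}}\sup_{\|h'\|\leq r_n}\left\|\nabla^2\ell_B(W^0+h')-\nabla^2\ell_B(W^0)\right\| .
\]
For a given batch, $\omega_B\to0$ almost surely. By (\ref{b2}), $\omega_B$ is dominated by the integrable variable $CL_B^2(\sigma_B(W^0)^{-1}+\sigma_B(W^0)^{-2})$. Hence $E\omega_B\to0$, and the average of the $\omega_B$ is $o_P(1)$. $\blacksquare$

\begin{Theorem}\label{normal}
Under (H1) and (H2), for every fixed $b\geq d+3$,
\[
\sqrt n\,(\hat W_n-W^0)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,V),
\]
where $V=V_b^{\rm fix}$ for fixed batches and $V=V_b^{\rm ran}$ for random batches, with
\[
V_b^{\rm fix}=\frac b{m^2}\,\I(\Omega)^{-1},\qquad V_b^{\rm ran}=\frac{b^2}{m^2}\,\I(\Omega)^{-1}\I(\Psi)\,\I(\Omega)^{-1}.
\]
\end{Theorem}
\paragraph{Proof} By Lemma \ref{info}, $\sqrt n\,\xi_n$ converges to $\mathcal N(0,4b\,\I(\Omega))$ for fixed batches and to $\mathcal N(0,4b^2\I(\Psi))$ for random batches. Put $\hat h=\hat W_n-W^0$. By Proposition \ref{rate}, Lemma \ref{lan} applies to $\hat h$, and $U_n(\hat W_n)\leq U_n(W^0)$ gives $\hat h=O_P(n^{-1/2})$.

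The quadratic function in Lemma \ref{lan} is minimal at $h^*=-(2m\I(\Omega))^{-1}\xi_n$, and $W^0+h^*\in\Theta$ with probability tending to one. The inequality $U_n(\hat W_n)\leq U_n(W^0+h^*)$ gives
\[
m\,(\hat h-h^*)^T\I(\Omega)(\hat h-h^*)=o_P(n^{-1}).
\]
So $\sqrt n\,\hat h$ has the same limit law as $\sqrt n\,h^*$. $\blacksquare$

\medskip
The condition $b\geq d+3$ is needed for the gradient to have a finite variance. Indeed, for Gaussian noise and $a\neq0$, the variable $a^TS_0^{-1}a$ is a multiple of $1/\chi^2_{b-d}$. Its mean is infinite when $b=d+1$ or $b=d+2$.

\subsection{Asymptotic distribution of $T_n$}

\begin{Theorem}\label{test}
Assume (H1), (H2) and $b\geq d+3$, and use fixed batches. If $W^0\in\Theta_q$, the statistic (\ref{Tn}) converges in law to $\chi^2_{s-q}$.
\end{Theorem}
\paragraph{Proof} By Lemma \ref{info}, $\zeta_n=\frac12\sqrt N\,\I(\Omega)^{-1/2}\xi_n$ converges to $\mathcal N(0,I_s)$. With $y=m\sqrt N\,\I(\Omega)^{1/2}h$, Lemma \ref{lan} reads
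\[
mN\left(U_n(W^0+h)-U_n(W^0)\right)=2\zeta_n^Ty+\|y\|^2+o_P(1+\|y\|^2).
\]
Proposition \ref{rate} applies to the minimizers over $\Theta$ and over $\Theta_q$. As in the previous proof, the two minima of the left side are $-\|\zeta_n\|^2+o_P(1)$ and $-\|P_q\zeta_n\|^2+o_P(1)$, where $P_q$ is the orthogonal projection on $\I(\Omega)^{1/2}\mathcal V$. Hence $T_n=\|(I_s-P_q)\zeta_n\|^2+o_P(1)$. $\blacksquare$

\section{Comparison with the full sample}

In this section the noise has a finite covariance matrix $\Gamma_0$. By \cite{Ryn1}, the full-sample estimator has the asymptotic covariance of generalized least squares with known $\Gamma_0$. Eliminating the output biases by a Schur complement, we find that the block of this covariance which concerns $W$ is
\[
V_0=\I(\Gamma_0^{-1})^{-1}.
\]
We write $\preceq$ for the order of symmetric matrices.

\subsection{A bound for every batch size}

\begin{Prop}
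For every $b\geq d+3$,
\[
V_b^{\rm ran}\preceq V_b^{\rm fix}\preceq\frac{b(b-1)}{(b-d-2)^2}\,V_0 .
\]
If the noise is Gaussian, then $V_b^{\rm fix}=\frac b{b-d-2}V_0$.
\end{Prop}
\paragraph{Proof} Jensen's inequality and (\ref{vv}) give $\Psi\preceq E(v_1v_1^T)=\Omega/b$, which is the first inequality. The matrix inverse is convex, so $\Omega\succeq(ES_0)^{-1}=\Gamma_0^{-1}/(b-1)$, which is the second. For Gaussian noise, $S_0$ is a Wishart matrix with $b-1$ degrees of freedom, and $\Omega=\Gamma_0^{-1}/m$. $\blacksquare$

\medskip
For example, with two outputs and batches of size $64$, the asymptotic variance exceeds that of the full sample by at most $12\%$, for every noise law considered here.

\subsection{When mini-batches are better}

Let $u_t=\Gamma_0^{-1/2}(\varepsilon_t-E\varepsilon_t)$. When the noise has fourth moments, define its excess kurtosis matrix by
\[
\kappa=\Gamma_0^{-1/2}\left(M_4-(d+2)I_d\right)\Gamma_0^{-1/2},\qquad M_4=E\left(\|u_1\|^2u_1u_1^T\right).
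\]
It vanishes for Gaussian noise.

\begin{Theorem}\label{kurt}
Assume (H1), (H2) and $E\|\varepsilon_1\|^4<\infty$. As $b\to\infty$,
\begin{align*}
(V_b^{\rm fix})^{-1}&=V_0^{-1}+\frac1b\,\I\left(\kappa-(d+2)\Gamma_0^{-1}\right)+o(b^{-1}),\\
(V_b^{\rm ran})^{-1}&=V_0^{-1}+\frac2b\,\I(\kappa)+o(b^{-1}).
\end{align*}
In particular, if $\kappa$ is positive definite, then $V_0-V_b^{\rm ran}$ is positive definite for all large $b$.
\end{Theorem}
\paragraph{Proof} In this proof the constants do not depend on $b$. We have
\begin{equation}\label{inv}
(V_b^{\rm fix})^{-1}=\frac mb\,\I(m\Omega),\qquad V_b^{\rm ran}=\I(m\Omega)^{-1}\,\I(b^2\Psi)\,\I(m\Omega)^{-1}.
\end{equation}
So it is enough to show that
\begin{equation}\label{goal}
m\Omega=\Gamma_0^{-1}+\kappa/b+o(b^{-1}),\qquad b^2\Psi=\Gamma_0^{-1}+o(b^{-1}).
\end{equation}
The matrices $\Omega$ and $\Psi$ for $\varepsilon_t$ are obtained from those for $u_t$ by multiplying on both sides by $\Gamma_0^{-1/2}$. We may therefore take $\varepsilon_t=u_t$ and $\Gamma_0=I_d$.

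Put $X=S_0/(b-1)$ and $\Delta=X-I_d$. Then
\[
(b-1)\Delta=\sum_{t=1}^b(u_tu_t^T-I_d)+I_d-b\,\bar u\bar u^T,
\]
and $b\,\bar u\bar u^T$ is bounded in $L^2$. Hence $\sqrt b\,\Delta$ converges in law, together with its second moments, to a centered symmetric Gaussian matrix $G$ with $EG^2=M_4-I_d$. In particular $b\|\Delta\|^2$ is uniformly integrable.

\emph{Expansion of $\Omega$.} Let $\mathcal E$ be the event $X\succeq I_d/4$. We first show that $P(\mathcal E^c)\leq Ce^{-cb}$. The vectors $w_i=(u_{2i}-u_{2i-1})/\sqrt2$ are i.i.d. with covariance $I_d$, and $S_0\succeq\sum_{i\leq b/2}w_iw_i^T$. Choose $A$ such that $E(w_1w_1^T1_{\{\|w_1\|\leq A\}})\succeq\frac34I_d$. Hoeffding's inequality, applied to each entry of the truncated sum, gives $S_0\succeq\frac58\lfloor b/2\rfloor I_d$ outside an event of probability $Ce^{-cb}$. This lower bound implies $\mathcal E$.

We now use the identity
\begin{equation}\label{res}
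X^{-1}=I_d-\Delta+\Delta X^{-1}\Delta .
\end{equation}
On $\mathcal E$, the matrix $X^{-1}-I_d$ is bounded, and it tends to zero in probability. By uniform integrability,
\[
bE\left(\|\Delta X^{-1}\Delta-\Delta^2\|1_{\mathcal E}\right)\to0\qquad\mbox{and}\qquad bE\left(\|\Delta\|^21_{\mathcal E^c}\right)\to0 .
\]
Since $S_0\succeq S(u_1,\dots,u_{d+3})$, Lemma \ref{small} with batch size $d+3$ shows that $X^{-1}$ has norm $O(b)$ in $L^{5/4}$. By (\ref{res}), the same is true of $\Delta X^{-1}\Delta$. H\"older's inequality then gives $bE(\|\Delta X^{-1}\Delta\|1_{\mathcal E^c})\to0$. Altogether,
\begin{equation}\label{lim}
b\,E\left(\Delta X^{-1}\Delta\right)\to M_4-I_d .
\end{equation}
As $E\Delta=0$, (\ref{res}) yields $(b-1)\Omega=I_d+(M_4-I_d)/b+o(b^{-1})$. Multiplying by $m/(b-1)=1-(d+1)/b+O(b^{-2})$ gives the first part of (\ref{goal}).

\emph{Expansion of $\Psi$.} Put $e_t=u_t-\bar u$ and $\beta=b\psi(u_1)-u_1$. By exchangeability,
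\[
E\left(b\psi(u_1)u_1^T\right)=E\Big(S_0^{-1}\sum_te_tu_t^T\Big)=I_d .
\]
Hence $E(\beta u_1^T)=0$ and $b^2\Psi=I_d+E(\beta\beta^T)$. It remains to prove that $bE\|\beta\|^2\to0$.

Let $\Delta'$ be the analogue of $\Delta$ computed from $u_2,\dots,u_b$. It is centered and independent of $u_1$. Since $E(e_1\mid u_1)=\frac{b-1}bu_1$, we have
\[
\sqrt b\,\beta=\frac b{b-1}\,E\left(x_b+x_b'\mid u_1\right),\qquad x_b=\sqrt b\,(X^{-1}-I_d)e_1,\quad x_b'=\sqrt b\,\Delta'u_1 .
\]
The quantities $\sqrt b(X^{-1}-I_d+\Delta)$, $\sqrt b(\Delta-\Delta')$ and $e_1-u_1$ tend to zero in probability, and therefore so does $x_b+x_b'$. Thus $x_b'$ and $-x_b$ both converge in law to $Gu_1$, with $G$ independent of $u_1$, and $E\|Gu_1\|^2=\tr(M_4-I_d)$.

Their second moments converge to this same value. Indeed $E\|x_b'\|^2=bE\tr\Delta'^2$, while by exchangeability
\[
E\|x_b\|^2=E\tr\left((X^{-1}-I_d)S_0(X^{-1}-I_d)\right)=(b-1)E\tr\left(\Delta X^{-1}\Delta\right),
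\]
and (\ref{lim}) applies. So $\|x_b\|^2$ and $\|x_b'\|^2$ are uniformly integrable, and $x_b+x_b'\to0$ in $L^2$. Jensen's inequality gives $bE\|\beta\|^2\to0$. This proves (\ref{goal}), and the theorem follows from (\ref{inv}). $\blacksquare$

\medskip
For multivariate Student noise with $\alpha>4$ degrees of freedom, we have $\kappa=\frac{2(d+2)}{\alpha-4}\Gamma_0^{-1}$. The efficiency of random batches relative to the full sample is then
\[
1+\frac{4(d+2)}{(\alpha-4)\,b}+o(b^{-1}).
\]
If $\alpha<6$, large fixed batches are also better than the full sample. This does not contradict \cite{Ryn1}, where the benchmark is generalized least squares. The source of the gain can be seen in the gradient $-2\sum_tJ_t^TS_0^{-1}(\varepsilon_t-\bar\varepsilon)$. A large residual inflates the matrix $S_0$ of its own batch and so reduces its own weight, as in robust regression. In the full sample this effect vanishes as $n$ grows.

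\section{Conclusion}

The log-determinant cost can be computed on batches of any fixed size $b\geq d+3$ without losing consistency or the rate $\sqrt n$. With fixed batches the $\chi^2$ test survives, once the statistic is scaled by $b-d-2$, and it extends to noise without a variance. When the variance exists, the loss of efficiency is bounded by an explicit function of $b$ and $d$. When the noise has positive excess kurtosis, large random batches give a gain.

These results concern the global minimizer of the cost for an identifiable network. We have not studied the convergence of a particular algorithm, and we report no numerical experiments. The proofs use the independence of the noise and the inputs throughout, and do not cover noise whose law varies with the input.

\end{document}
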